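# Sums of Closed Cones in General Position with Application to Optimization

Claude

*Autonomous unpublished manuscript*

We ask whether the sum $A+gB$ of two closed subsets of $\mathbb R^k$ is closed for almost every rotation $g$, as it is for convex sets. For every $k\ge 3$ we construct two closed nonconvex cones whose sum, for a residual set of rotations of full measure, is dense and yet contains no nonzero rational vector. On the other hand, we prove that for closed star-shaped sets and almost every rotation, either Dieudonné's condition holds or the sum covers the space up to a set of Hausdorff dimension at most $k-1$. This bound is sharp for $k\ge3$.

Keywords: Asymptotic directions, Dieudonné's theorem, nonconvex cones, rotations, Hausdorff dimension

Mathematics Subject Classification: 49J52, 52A30, 28A78, 90C31

## 1. Introduction

Many existence theorems in optimization and mathematical economics rest on the closedness of a sum of closed sets (see [1], [6], [15]). The basic criterion goes back to Debreu [6] and Dieudonné [7]: $A+B$ is closed whenever $A$ and $-B$ share no nonzero asymptotic direction. Hadjisavvas and Luc [12] introduced second-order asymptotic directions and used them to prove closedness in some cases where this criterion fails. Their work leads to a natural question. When common asymptotic directions are present, is a nonclosed sum an accident of the relative position of the sets, which disappears once one of them is slightly moved?

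For convex and for semi-algebraic data the answer is affirmative. Borwein and Moors [2], [3] proved that the image of a closed convex cone is closed under an open dense set of linear maps, of full measure. Dinh and Pham [9] extended this to closed convex sets, and Dinh, Jelonek and Pham [8] treated semi-algebraic sets. For arbitrary closed sets the answer is negative, as two lattices show. This obstruction comes from discreteness; see Boshernitzan [4] on the projections of discrete sets. It says nothing about cones or star-shaped sets, which, like convex sets, contain a translate of their asymptotic cone.

We answer the question for these sets, the relative position being changed by a rotation. There are two main results.

- If $k\ge3$, there are closed cones $A,B\subseteq\mathbb R^k$ such that $A+gB$ is nonclosed for all rotations $g$ outside a meager set of measure zero. For these rotations the sum is dense and omits a countable set of nonzero vectors which can be prescribed in advance. This behavior is typical, in the sense of Baire, among the pairs of cones that violate Dieudonné's condition in every position (Theorem 4.1).
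- If $A$ and $B$ are closed and star-shaped, then for almost every rotation either Dieudonné's condition holds, or the complement of $A+gB$ has Hausdorff dimension at most $k-1$ (Theorem 3.1). For $k\ge 3$ the value $k-1$ can occur on a set of rotations of positive measure (Example 3.4).

The first result has no counterpart for general linear perturbations, since the sum $A+TB$ of two closed cones is always closed for an open dense set of matrices $T$ (Proposition 2.2). Thus two notions of general position that give the same answer for convex cones give opposite answers for nonconvex ones.

Our tools come from geometric measure theory. Theorem 3.1 uses the Fourier method for projections of Kaufman [13], Falconer [10], and Peres and Schlag [19]. Mattila [17] applied that method to the maps $(a,b)\mapsto a-gb$ under hypotheses on the dimension of the sets. We make no such hypothesis, and obtain the required measure from the failure of Dieudonné's condition itself. Theorem 4.1 uses the classical "Venetian blind" construction (see [5], [11], and [20] for curves), within a category argument in the manner of Körner [14].

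The paper has the following plan. Section 2 fixes the notation and contains some elementary facts on general position. In Section 3 we estimate the set of limit points that a sum may miss. Section 4 is devoted to the construction of the cones. In Section 5 we draw consequences for the existence of nearest points and of efficient points.

## 2. Asymptotic directions and general position

Throughout, $k\ge2$, $S$ is the unit sphere of $\mathbb R^k$, and $\mathbb B(x,r)$ is the closed ball of center $x$ and radius $r$. We write $G=SO(k)$ for the group of rotations and $\mu$ for its Haar probability measure, to which "almost every rotation" refers. Lebesgue measure is denoted by $|\cdot|$ and Hausdorff dimension by $\dim$. Cones contain the origin and need not be convex.

As in [12], $R'(A)$ denotes the asymptotic cone of a nonempty set $A$, formed by the limits of the sequences $t_na_n$ with $a_n\in A$ and $t_n\downarrow0$. A set $A$ is star-shaped at $a\in A$ if it contains the segment joining $a$ to each of its points. The following properties of nonempty closed sets are standard (see [1], [15]).

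(P1) If $R'(A)\cap R'(-B)=\{0\}$, then $A+B$ is closed. We call this hypothesis Dieudonné's condition.

(P2) If $A$ is star-shaped at $a$, then $a+R'(A)\subseteq A$. Indeed, $a+t_n(a_n-a)\in A$ for $t_n\le1$. If $A$ is a cone, then $R'(A)=A$.

(P3) The sum $A+B$ is a countable union of compact sets.

**Definition 2.1.** The defect of the sum $A+B$ is the set
$$\Delta(A,B)=\operatorname{cl}(A+B)\setminus(A+B).$$

We first show that the phenomenon of Section 4 occurs neither in the plane nor under general linear perturbations.

**Proposition 2.2.** *For closed cones $A$ and $B$ in $\mathbb R^k$ the following assertions hold.*

(i) *If $k=2$, then $A+B$ is closed.*

(ii) *The sum $A+TB$ is closed for all $T$ in an open dense set of invertible matrices.*

(iii) *For each vector $y$, the invertible matrices $T$ with $y\in\Delta(A,TB)$ form a Lebesgue null set.*

*Proof.* For (i), suppose that $y\in\Delta(A,B)$. Then $y$ is a limit of vectors $z_n=s_na_n+t_nb_n$ with $a_n\in A\cap S$, $b_n\in B\cap S$ and $s_n,t_n\to\infty$. We may assume that $a_n\to u$ and $b_n\to-u$. The line $\mathbb Ru$ lies in $A+B$, so $\det(u,y)\ne0$. Hence, for large $n$, the vectors $a_n,b_n$ form a basis. By Cramer's rule the coordinates of $y$ in this basis are
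$$s_n\frac{\det(y,b_n)}{\det(z_n,b_n)}\quad\text{and}\quad t_n\frac{\det(a_n,y)}{\det(a_n,z_n)}.$$
Both quotients tend to $1$. Thus $y\in A+B$, a contradiction.

For (ii) and (iii), write $B\cap S$ as a finite union of compact sets $F_i$, each contained in an open half-space $\{b:\langle w_i,b\rangle>0\}$. The set $\Omega_i$ of matrices $T$ such that $-Tb\in A$ for some $b\in F_i$ is closed. If an invertible $T$ belongs to no $\Omega_i$, then $A+TB$ is closed by (P1). Moreover,
$$T-\varepsilon yw_i^{\top}\in\Omega_i\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad y\in A+TB, \tag{1}$$
because $\varepsilon\langle w_i,b\rangle y-Tb\in A$ for some $b\in F_i$. Consequently $A+TB=\mathbb R^k$ when $T$ is interior to some $\Omega_i$. The boundaries of the sets $\Omega_i$ are closed and nowhere dense, and (ii) follows.

Finally, let $y\in\Delta(A,TB)$, so that $y\neq0$. For some $i$, the matrix $T$ lies in $\Omega_i$ and does not satisfy the left side of (1). Such matrices form a Borel set that meets each line of direction $yw_i^\top$ at most once. Fubini's theorem gives (iii). □

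The proof depends on perturbations of rank one, and two rotations never differ by a matrix of rank one. For rotations and arbitrary sets we have the following result, which adapts the density argument of [4].

**Proposition 2.3.** *Let $A$ and $B$ be nonempty sets. Almost every rotation $g$ has the following property. If $a_n\in A$ and $b_n\in B$ satisfy $\|a_n\|\to\infty$, $a_n/\|a_n\|\to u$ and $a_n+gb_n\to c$, then the hyperplane $c+u^\perp$ lies in $\operatorname{cl}(A+gB)$.*

*Proof.* For each $U$ in a countable base of open sets of $\mathbb R^k$, let $N_U$ be the closed set of rotations $h$ for which $A+hB$ misses $U$. Almost every $g$ is a density point of every $N_U$ that contains it.

Take such a $g$, and suppose that $c+w\notin\operatorname{cl}(A+gB)$ with $w\perp u$. Choose $U$ and $\delta>0$ such that $g\in N_U$ and $\mathbb B(c+w,2\delta)\subseteq U$. Let $Z$ be a skew-symmetric matrix with $Zu=-w$, and put $r_n=\|b_n\|$ and $g_n=e^{Z/r_n}g$. Since $gb_n/r_n\to-u$, we have $a_n+g_nb_n\to c+w$. So, for large $n$, no rotation within $\delta/r_n$ of $g_n$ belongs to $N_U$. As $\|g_n-g\|=O(1/r_n)$, the rotation $g$ is not a density point of $N_U$, a contradiction. □

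The next example shows that Theorem 3.1 below cannot be extended to all closed sets.

**Example 2.4.** For almost every $g$ one has $\mathbb Z^k\cap g\mathbb Z^k=\{0\}$, and then $\mathbb Z^k+g\mathbb Z^k$ is dense by Kronecker's theorem. This sum is countable, so its defect has full measure.

Next, let $A=\{2^nu_n:n\ge1\}$, where $\{u_n\}$ is dense in $S$, and let $B$ be a ray. Then $R'(A)=\mathbb R^k$, and Dieudonné's condition fails for every rotation. By the Borel–Cantelli lemma, for almost every $g$ and all $r>0$ the set $A$ has finitely many points within distance $r$ of $-gB$. In the terminology of [12], the direction of $-gB$ is an isolated direction of $A$, and the second-order criterion of [12, Corollary 5.4] applies. The sum is closed and has dimension one.

## 3. The size of the defect

**Theorem 3.1.** *Let $A$ and $B$ be nonempty closed star-shaped sets in $\mathbb R^k$. For almost every rotation $g$, one of the following assertions holds.*

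(i) *$R'(A)\cap R'(-gB)=\{0\}$, and $A+gB$ is closed.*

(ii) *$\dim\big(\mathbb R^k\setminus(A+gB)\big)\le k-1$.*

*In particular, $\dim\Delta(A,gB)\le k-1$ for almost every $g$.*

Since dilations preserve cones, we shall work in the group $\Sigma=\{tg:t>0,\ g\in G\}$. Its Lie algebra consists of the matrices $\tau\,\mathrm{Id}+Z$, with $\tau$ real and $Z$ skew-symmetric. Let $\mathcal X$ be the unit ball of this algebra for the Frobenius norm, with normalized Lebesgue measure $dX$. For a parameter $\varepsilon>0$, omitted from the notation, set
$$M_X=\frac{e^{\varepsilon X}-\mathrm{Id}}{\varepsilon}.$$
The Fourier transform of a measure is $\hat\nu(\xi)=\int e^{-2\pi i\langle\xi,z\rangle}d\nu(z)$.

**Lemma 3.2.** *There is $\varepsilon_0>0$, depending only on $k$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $D\subseteq\mathcal X$ be a Borel set, and let $v:D\to S$ be a Borel map. For $Y\in\mathcal X$, let $\nu_Y$ be the image of the measure $dX\,d\lambda$ on $D\times[1,2]$ under*
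$$(X,\lambda)\mapsto\lambda(M_X-M_Y)v(X).$$
*Then, for $0<\alpha<1$,*
$$\int_{\mathcal X}\int_{\mathbb R^k}|\hat\nu_Y(\xi)|^2(1+\|\xi\|)^\alpha\,d\xi\,dY\le C_\alpha,$$
*where $C_\alpha$ depends only on $k$ and $\alpha$.*

*Proof.* The letter $C$ denotes constants that depend only on $k$. For $w\in S$ the linear map $X\mapsto Xw$ is onto $\mathbb R^k$. Let $\Pi_w$ be the orthogonal projection onto its kernel. Then $X\mapsto(Xw,\Pi_wX)$ is an isomorphism whose inverse is bounded uniformly in $w$.

The map $X\mapsto M_X-X$ has Lipschitz constant $O(\varepsilon)$ on $\mathcal X$. Hence, if $\varepsilon_0$ is small, we have $\|M_X\|\le2$ on $\mathcal X$, and $X\mapsto(M_Xw,\Pi_wX)$ is uniformly bi-Lipschitz there. By Fubini's theorem,
$$\int_{\mathcal X}\mathbf 1_U(M_Xw)\,dX\le C|U|\qquad\text{for all }w\in S\text{ and all Borel sets }U\subseteq\mathbb R^k. \tag{2}$$

Let $m$ be the image of $dX\,d\lambda$ on $D\times[1,2]$ under the map
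$$(X,\lambda)\mapsto\big(\lambda M_Xv(X),\lambda v(X)\big)\in\mathbb R^{2k}.$$
We claim that
$$m\big(\mathbb B((z,w),r)\big)\le Cr^{k+1}\qquad\text{for all }(z,w)\in\mathbb R^{2k}\text{ and }r>0. \tag{3}$$
The mass of $m$ is at most $1$, so we may assume $r\le1/2$. If $(X,\lambda)$ is mapped into this ball, then
$$\|w\|\ge1/2,\qquad\big|\lambda-\|w\|\big|\le r,\qquad\|M_Xw-z\|\le3r.$$
The second inequality confines $\lambda$ to an interval of length $2r$. By (2), the other two confine $X$ to a set of measure at most $Cr^k$. This proves (3).

It follows from (3) that, for $R\ge1$,
$$\int_{\|\zeta\|\le R}|\hat m(\zeta)|^2d\zeta\le C\int|\hat m(\zeta)|^2e^{-\pi\|\zeta\|^2/R^2}d\zeta=CR^{2k}\iint e^{-\pi R^2\|x-x'\|^2}dm(x)\,dm(x')\le CR^{k-1}.$$
Now $\hat\nu_Y(\xi)=\hat m(\xi,-M_Y^\top\xi)$ and $M_Y^\top=M_{Y^\top}$. Transposition preserves the measure $dY$. So, by (2), the image of $dY$ under $Y\mapsto-M_Y^\top\xi$ has density at most $C\|\xi\|^{-k}$, and it is carried by $\mathbb B(0,2\|\xi\|)$. Therefore
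$$\int_{\mathcal X}\int_{R\le\|\xi\|\le2R}|\hat\nu_Y(\xi)|^2d\xi\,dY\le CR^{-k}\int_{\|\zeta\|\le5R}|\hat m(\zeta)|^2d\zeta\le\frac CR.$$
We multiply by $(1+2R)^\alpha$, sum over $R=1,2,4,\dots$, and use $|\hat\nu_Y|\le1$ on the unit ball. □

*Proof of Theorem 3.1.* By (P2), $A+gB$ contains a translate of $R'(A)+gR'(B)$. In view of (P1), we may therefore assume that $A$ and $B$ are cones. We also replace $B$ by $-B$. Set
$$\Omega=\{h\in\Sigma:A\cap hB\ne\{0\}\},\qquad\mathcal N=\{h\in\Omega:\dim(\mathbb R^k\setminus(A-hB))>k-1\}.$$
Both sets are invariant under positive dilations, so it suffices to prove that $\mathcal N$ is a null subset of $\Sigma$. Suppose that it has positive outer measure.

We first fix a constant. If $Y\in\frac12\mathcal X$, then $\mathcal X-Y$ contains $\frac12\mathcal X$. Since $X\mapsto Xw$ is onto, there is $c>0$ such that
$$\int_{\mathcal X}\int_1^2f\big(\lambda(X-Y)w\big)\,d\lambda\,dX\ge c\int_{\mathbb B(0,2c)}f(z)\,dz \tag{4}$$
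for all $w\in S$, all $Y\in\frac12\mathcal X$ and all Borel functions $f\ge0$.

For $h\in\mathcal N$, the complement of $A-hB$ is a Borel set invariant under dilations. Its part in $\mathbb B(0,c)$ thus has dimension greater than $k-1$. We use Frostman's lemma in the following form [16, Theorem 8.8 and Lemma 12.12]: a Borel subset of $\mathbb R^k$ of dimension greater than $s>0$ contains the compact support of a probability measure $\sigma$ with $\int|\hat\sigma(\xi)|^2\|\xi\|^{s-k}d\xi<\infty$. It gives a probability measure $\sigma_h$ with compact support in $\mathbb B(0,c)\setminus(A-hB)$ such that
$$\int|\hat\sigma_h(\xi)|^2(1+\|\xi\|)^{4\theta-1}d\xi\le L \tag{5}$$
for some rational $\theta\in(0,1/4)$ and some integer $L$. After replacing $\mathcal N$ by a subset of positive outer measure, we may assume that $\theta$ and $L$ do not depend on $h$.

The multifunction $h\mapsto\{b\in B\cap S:hb\in A\}$ has a closed graph and nonempty compact values on $\Omega$. Hence it has a Borel selection $b(\cdot)$. By Lusin's theorem we may shrink $\mathcal N$ once more, so that it lies in a compact set $\Omega_0\subseteq\Omega$ on which $b(\cdot)$ is continuous. Let $h_0\in\mathcal N$ be a point at which $\mathcal N$ has outer density one. For small $\varepsilon$ we apply Lemma 3.2 to
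$$D=\{X\in\mathcal X:e^{\varepsilon X}h_0\in\Omega_0\},\qquad v(X)=\frac{h_0\,b(e^{\varepsilon X}h_0)}{\|h_0\,b(e^{\varepsilon X}h_0)\|}.$$
As $\varepsilon\to0$, the measure of $D$ tends to $1$, and $v(X)$ tends to $v(0)$ uniformly on $D$.

By the lemma and Chebyshev's inequality, there is $L'$, independent of $\varepsilon$, such that
$$\int|\hat\nu_Y(\xi)|^2(1+\|\xi\|)^{1-2\theta}d\xi\le L' \tag{6}$$
for all $Y$ in a measurable subset of $\frac12\mathcal X$ having at least half its measure. By the choice of $h_0$, for each small $\varepsilon$ one of these matrices $Y$ satisfies $h:=e^{\varepsilon Y}h_0\in\mathcal N$. We fix such a $Y$, which depends on $\varepsilon$.

For $X\in D$ we have $e^{\varepsilon X}v(X)\in A$ and $e^{\varepsilon Y}v(X)\in hB$. Hence $\nu_Y$ is carried by the difference of a compact subset of $A$ and a compact subset of $hB$. In particular, $\nu_Y$ and $\sigma_h$ have disjoint compact supports. Put $\varphi_\delta(z)=\delta^{-k}e^{-\pi\|z\|^2/\delta^2}$ and
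$$\Psi_\varepsilon(\delta)=\iint\varphi_\delta(z-z')\,d\nu_Y(z)\,d\sigma_h(z')=\int\hat\nu_Y(\xi)\overline{\hat\sigma_h(\xi)}\,e^{-\pi\delta^2\|\xi\|^2}d\xi.$$
From (5), (6) and the Cauchy–Schwarz inequality we get
$$\int|\hat\nu_Y(\xi)|\,|\hat\sigma_h(\xi)|\,(1+\|\xi\|)^\theta d\xi\le\sqrt{LL'}.$$
Since the supports are disjoint, $\Psi_\varepsilon(\delta)\to0$ as $\delta\to0$. Thus $\int\hat\nu_Y\overline{\hat\sigma_h}\,d\xi=0$ by dominated convergence. The inequality $1-e^{-\pi t^2}\le\pi t^\theta$, valid for $t\ge0$, now yields
$$\Psi_\varepsilon(\delta)\le\pi\sqrt{LL'}\,\delta^\theta. \tag{7}$$

On the other hand, fix $\delta\in(0,c]$ and let $\varepsilon\to0$. The function $\varphi_\delta$ is bounded and uniformly continuous, so
$$\int\varphi_\delta(z-z')\,d\nu_Y(z)=\int_{\mathcal X}\int_1^2\varphi_\delta\big(\lambda(X-Y)v(0)-z'\big)\,d\lambda\,dX+o(1)$$
uniformly in $z'$ and $Y$. Since $\sigma_h$ is carried by $\mathbb B(0,c)$, inequality (4) gives
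$$\liminf_{\varepsilon\to0}\Psi_\varepsilon(\delta)\ge c\int_{\mathbb B(0,c)}\varphi_\delta(z)\,dz\ge c\int_{\mathbb B(0,1)}\varphi_1(z)\,dz.$$
The last number is positive and independent of $\delta$. This contradicts (7) when $\delta$ is small. □

The theorem contains an almost sure converse of Dieudonné's theorem, and it recovers the convex case.

**Corollary 3.3.** *Let $A$ and $B$ be nonempty closed star-shaped sets. For almost every rotation $g$, the following assertions hold.*

(i) *If $A+gB$ is closed and different from $\mathbb R^k$, then $R'(A)\cap R'(-gB)=\{0\}$.*

(ii) *If $A$ and $B$ are convex, then $A+gB$ is closed.*

*Proof.* In case (ii) of Theorem 3.1 the sum is dense. A dense set that is closed or convex is the whole space. □

We now show that the bound $k-1$ cannot be lowered when $k\ge3$.

**Example 3.4.** Nikodym [18] constructed a subset of the unit square, of area one, through each point of which passes a line that meets the set at no other point. Let $N$ be a compact subset of it of positive area. Fix $e\in S$ and define the closed cones
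$$A_0=\mathbb R_+(N\times\{1\})\subseteq\mathbb R^3,\qquad A=A_0\times\mathbb R^{k-3},\qquad B=-\mathbb R_+e.$$
Let $p\in\mathbb R^3$ consist of the first three coordinates of $ge$. Then $A+gB=(A_0-\mathbb R_+p)\times\mathbb R^{k-3}$.

The rotations with $p\in A_0\setminus\{0\}$ form a set of positive measure. Dieudonné's condition fails for them, so for almost all of them the sum is dense by Theorem 3.1. For each of them there is a plane $V$ through the origin of $\mathbb R^3$ with $V\cap A_0=\mathbb R_+p$. It follows that $V\cap(A_0-\mathbb R_+p)=\mathbb Rp$. Hence, for a set of rotations of positive measure, $\Delta(A,gB)$ contains the set $(V\setminus\mathbb Rp)\times\mathbb R^{k-3}$, whose dimension is $k-1$.

## 4. Sums that are almost never closed

In Example 3.4, Dieudonné's condition still holds on a nonempty open set of rotations. Since this condition is open, a sum that is almost never closed must violate it in every position.

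Accordingly, let $\mathcal P$ be the set of pairs $(E,F)$ of compact subsets of $S$ such that $E\cap gF\ne\emptyset$ for every $g\in G$. With the Hausdorff metric on each factor, $\mathcal P$ is a nonempty compact metric space. To each pair we associate the closed cones
$$A=\mathbb R_+E,\qquad B=-\mathbb R_+F. \tag{8}$$

**Theorem 4.1.** *Let $k\ge3$ and let $Q$ be a nonempty countable subset of $\mathbb R^k\setminus\{0\}$. For every $(E,F)$ in a residual subset of $\mathcal P$, the cones (8) have Hausdorff dimension one, and there is a $G_\delta$ set $G_0\subseteq G$ of full measure such that*
$$\operatorname{cl}(A+gB)=\mathbb R^k\quad\text{and}\quad(A+gB)\cap Q=\emptyset\qquad\text{for all }g\in G_0.$$
*In particular, the rotations for which $A+gB$ is closed form a meager set of measure zero.*

Take, for instance, $Q=\mathbb Q^k\setminus\{0\}$. For almost every rotation the sum is then meager by (P3), although its complement has dimension at most $k-1$ by Theorem 3.1.

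We need some notation. A set $W\subseteq S\times S$ is said to *block* a set $K\subseteq G$ if for every $g\in K$ there is $b\in S$ with $(gb,b)\in W$. Thus a pair of compact sets belongs to $\mathcal P$ exactly when its product blocks $G$.

Until the proof of the theorem we fix $y\in S$ and an integer $n\ge1$. We put
$$\Lambda(W)=\Lambda_{y,n}(W)=\{h\in G:\ y=sa-t\,hb\ \text{ for some }(a,b)\in W\text{ and }s,t\in[1/n,n]\}.$$
The operation $\Lambda$ preserves unions and has two further properties.

(a) If $W$ is compact, then $\Lambda(W)$ is compact. Moreover, every open set containing $\Lambda(W)$ contains $\Lambda(W')$ for some open neighborhood $W'$ of $W$. Both statements follow by taking convergent subsequences.

(b) If $W$ is finite, then $\mu(\Lambda(W))=0$. Indeed, $hb$ must lie in the span of $a$ and $y$, which is a proper subspace because $k\ge3$.

Our task is to block $G$ by a product $W$ for which $\Lambda(W)$ has small measure. Let $P$ be the orthogonal projection onto $y^\perp$, let $S'=S\setminus\{y,-y\}$, and define the longitude of $x\notin\mathbb Ry$ by
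$$q(x)=\frac{Px}{\|Px\|}.$$
If $a\in S'$ and $y=sa-t\,hb$ with $s,t>0$, then $sPa=tPhb$. Hence
$$hb\in S',\qquad q(hb)=q(a),\qquad hb\ne a. \tag{9}$$
So a rotation $g$ blocked by $(a,b)$ and a rotation $h\in\Lambda(\{(a,b)\})$ send $b$ to the same meridian. We shall tell them apart by the derivatives of $q\circ g$ and $q\circ h$ at $b$.

The first lemma is the Venetian blind construction (see [5], [11]), in the form that we need. For real $\tau$, set $p_\tau(\xi,\beta)=\xi-\tau\beta$.

**Lemma 4.2.** *Let $I$ and $J$ be disjoint compact intervals and let $\varepsilon>0$. There is a compact set $\Gamma\subseteq\mathbb R^2$ such that $p_\tau(\Gamma)\supseteq[0,1]$ for all $\tau\in I$ and $|p_\tau(\Gamma)|<\varepsilon$ for all $\tau\in J$.*

*Proof.* Changing the sign of $\beta$ if necessary, we assume that $J$ lies to the right of $I$, at distance $d>0$. Choose points $\tau_0<\dots<\tau_N$ of $J$ such that every point of $J$ is within $\varepsilon d/4$ of one of them. We construct sets $\Gamma_0,\dots,\Gamma_N$, where $\Gamma_j$ is a finite union of segments
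$$z_i+[-r_i,r_i]\,(\tau_j,1),\qquad\text{with }\sum_ir_i=1/d.$$
The image of such a segment under $p_\tau$ is the interval of center $p_\tau(z_i)$ and radius $r_i|\tau_j-\tau|$. Therefore any set $\Gamma_j$ of this form has an open neighborhood $U_j$ such that $|p_\tau(U_j)|<\varepsilon$ whenever $|\tau-\tau_j|\le\varepsilon d/4$.

Start with $\Gamma_0=[-1/d,1/d]\,(\tau_0,1)$, whose projections for $\tau\in I$ contain $[0,1]$. Given $\Gamma_j\subseteq U_0\cap\dots\cap U_j$, cut it into short segments $z_i+[-r_i,r_i](\tau_j,1)$ and replace each of them by $z_i+[-r_i,r_i](\tau_{j+1},1)$. If the segments are short enough, the resulting set $\Gamma_{j+1}$ still lies in $U_0\cap\dots\cap U_j$. For $\tau\in I$ we have $\tau_{j+1}-\tau>\tau_j-\tau>0$, so that $p_\tau(\Gamma_{j+1})\supseteq p_\tau(\Gamma_j)$. The set $\Gamma=\Gamma_N$ has the required properties. □

We transfer this construction to the sphere. For a nonzero vector $w\in y^\perp$ and a skew-symmetric matrix $Z$, put
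$$\Phi(x)=\langle w,q(x)\rangle,\qquad\kappa(h,b)=\frac{d}{d\beta}\Big|_{\beta=0}\Phi(he^{\beta Z}b)\qquad(hb\in S').$$

**Lemma 4.3.** *Let $K,H\subseteq G$ and $V\subseteq S$ be compact sets with $(K\cup H)V\subseteq S'$. Assume that, for some $w$ and $Z$, the sets $\kappa(K\times V)$ and $\kappa(H\times V)$ lie respectively in disjoint compact intervals $I$ and $J$. If an open set $W\subseteq S'\times V$ blocks $K$, then for every $\varepsilon>0$ there is an open set $W'\subseteq W$ that blocks $K$ and satisfies $\mu(\Lambda(W')\cap H)<\varepsilon$.*

*Proof.* Since $W$ is open, $K$ is a finite union of compact sets $K_i$ such that $(K_ib_i)\times\{b_i\}\subseteq W$ for some $b_i\in V$. As $\varepsilon$ is arbitrary, it is enough to treat each $K_i$ separately. We therefore assume that $(Kb_0)\times\{b_0\}\subseteq W$, and we write $b(\beta)=e^{\beta Z}b_0$ and $\kappa(h)=\kappa(h,b_0)$.

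Let $\Gamma$ be given by Lemma 4.2. For $r>0$, let $W_r$ be the set of pairs $(gb(r\beta),b(r\beta))$ such that
$$g\in K,\qquad(\xi,\beta)\in\Gamma,\qquad\frac{\Phi(gb_0)}r\equiv\xi-\kappa(g)\beta\pmod1 \tag{10}$$
for some $\xi$. This set is compact. It blocks $K$ because $p_{\kappa(g)}(\Gamma)\supseteq[0,1]$ for $g\in K$, and it lies in $W$ when $r$ is small. By Taylor's formula,
$$\frac{\Phi(hb(r\beta))}r=\frac{\Phi(hb_0)}r+\kappa(h)\beta+O(r) \tag{11}$$
uniformly for $h\in K\cup H$ and bounded $\beta$.

Let $h\in\Lambda(W_r)\cap H$. By (9), we have $\Phi(hb(r\beta))=\Phi(gb(r\beta))$ for some $g,\xi,\beta$ satisfying (10). Applying (11) to both $g$ and $h$, we find
$$\frac{\Phi(hb_0)}r\equiv\xi-\kappa(h)\beta+O(r)\pmod1. \tag{12}$$
Define $\Theta_r:H\to H\times(\mathbb R/\mathbb Z)$ by $\Theta_r(h)=(h,\Phi(hb_0)/r)$. For $\eta\ge0$, consider the compact set
$$T_\eta=\{(h,x)\in H\times(\mathbb R/\mathbb Z):\ x\in p_{\kappa(h)}(\Gamma)+[-\eta,\eta]+\mathbb Z\}.$$
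The set $T_0$ has product measure less than $\varepsilon$, by Lemma 4.2. Hence the same is true of $T_\eta$ for some $\eta>0$, which we fix. By (12), $\Lambda(W_r)\cap H\subseteq\Theta_r^{-1}(T_\eta)$ for small $r$.

When $h$ has distribution $\mu$, the vector $q(hb_0)$ is uniformly distributed on the unit sphere of $y^\perp$, whose dimension is $k-2\ge1$. So $\Phi(hb_0)$ has an absolutely continuous distribution. The Riemann–Lebesgue lemma gives
$$\lim_{r\to0}\int_Hf(h)\,e^{2\pi ij\Phi(hb_0)/r}\,d\mu(h)=0$$
for every continuous function $f$ and every integer $j\ne0$. Consequently, the image of $\mu|_H$ under $\Theta_r$ converges weakly to the product of $\mu|_H$ with Lebesgue measure. Since $T_\eta$ is closed, we obtain $\mu(\Lambda(W_r)\cap H)<\varepsilon$ for small $r$. By (a) and the regularity of $\mu$, a small open neighborhood $W'\subseteq W$ of $W_r$ satisfies the same inequality. □

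We next determine when the derivatives fail to separate two rotations. For $v\neq0$, let $R_v$ be the reflection in the hyperplane $v^\perp$. For $a\in S'$, define
$$\rho(a)=R_yR_{y-\langle a,y\rangle a}.$$
This rotation depends continuously on $a$. It fixes the orthogonal complement of $\{a,y\}$ pointwise and sends $a$ to $R_ya$. A direct computation gives
$$\operatorname{tr}\rho(a)=k-4\langle a,y\rangle^2. \tag{13}$$

**Lemma 4.4.** *Let $g\in G$, $a=gb\in S'$ and $h\in\Lambda(\{(a,b)\})$. If $q\circ g$ and $q\circ h$ have the same derivative at $b$, then $h=\rho(a)g$.*

*Proof.* By (9), the pairs $\{a,y\}$ and $\{hb,y\}$ span the same plane. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. It is nonzero because $k\ge3$. The derivative of $q$ at a point $x$ of this plane is $\Pi/\|Px\|$, so the hypothesis reads
$$\frac{\Pi g}{\|Pa\|}=\frac{\Pi h}{\|Phb\|}.$$
Taking norms gives $\|Pa\|=\|Phb\|$. Together with (9), this shows that $Pa=Phb$ and then that $hb=R_ya$. We also have $\Pi hg^{-1}=\Pi$, so $hg^{-1}$ fixes the range of $\Pi$ pointwise. It thus acts as a rotation of the plane spanned by $a$ and $y$, and sends $a$ to $R_ya$. The only such rotation is $\rho(a)$. □

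**Lemma 4.5.** *If an open set $W\subseteq S\times S$ blocks $G$, then for every $\varepsilon>0$ there is an open set $W'\subseteq W$ that blocks $G$ and satisfies $\mu(\Lambda(W'))<\varepsilon$.*

*Proof.* For each $g$, the set $\{b:(gb,b)\in W\}$ is nonempty and open. So we may assume that $W\subseteq S'\times S$.

We first confine the exceptional rotations of Lemma 4.4 to a null set. Fix $g_0\in G$. By (13), there is an arc $b(\theta)$, $0\le\theta\le1$, such that $(g_0b(\theta),b(\theta))\in W$ for all $\theta$ and $\operatorname{tr}\rho(g_0b(\theta))$ takes different values at the two ends. Let $c$ lie strictly between these values. For $g$ near $g_0$, the intermediate value theorem gives $\theta$ such that $(gb(\theta),b(\theta))\in W$ and
$$\rho(gb(\theta))\,g\in\{h\in G:\operatorname{tr}(hg_0^{-1})=c\}.$$
This set is null, being a level set of a nonconstant analytic function on the connected manifold $G$. By compactness, finitely many such level sets suffice for all $g\in G$. Let $O$ be an open set containing them, with $\mu(O)<\varepsilon/2$. Then
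$$\text{for each }g\in G\text{ there is }b\text{ with }(gb,b)\in W\text{ and }\rho(gb)g\in O. \tag{14}$$

Fix again $g_0\in G$, choose $b_0$ by (14), and set $a_0=g_0b_0$. The set $H^*=\Lambda(\{(a_0,b_0)\})\setminus O$ is compact. For $h_0\in H^*$, Lemma 4.4 shows that $q\circ g_0$ and $q\circ h_0$ have different derivatives at $b_0$. Both derivatives vanish on $b_0$. They therefore differ on a vector orthogonal to $b_0$, which can be written as $Zb_0$ with $Z$ skew-symmetric. For a suitable $w$ we then have $\kappa(g_0,b_0)\ne\kappa(h_0,b_0)$. By continuity, the points $g_0$, $h_0$ and $b_0$ have compact neighborhoods $K$, $H$ and $V$ that satisfy the assumptions of Lemma 4.3.

Select finitely many such triples $(K_j,H_j,V_j)$, $1\le j\le l$, so that the interiors of the sets $H_j$ cover $H^*$. By (a), the pair $(a_0,b_0)$ has an open neighborhood $W_0\subseteq W$, contained in every $S'\times V_j$, such that
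$$\Lambda(W_0)\subseteq O\cup H_1\cup\dots\cup H_l.$$
This set $W_0$ blocks a compact neighborhood $K(g_0)$ of $g_0$ contained in every $K_j$. Given $\eta>0$, apply Lemma 4.3 successively to the triples $(K(g_0),H_j,V_j)$. We obtain an open subset $W_1$ of $W_0$ that blocks $K(g_0)$ and satisfies $\mu(\Lambda(W_1)\setminus O)<\eta$.

The neighborhood $K(g_0)$ does not depend on $\eta$. We may thus cover $G$ by a finite number $N$ of these neighborhoods, then take $\eta=\varepsilon/(2N)$, and let $W'$ be the union of the corresponding sets $W_1$. □

It remains to turn the set $W'$ into a product.

*Proof of Theorem 4.1.* Since the sums are cones, we may assume that $Q\subseteq S$. We shall use the following observation.

(c) If a product $E\times F$ of open sets blocks a compact set $K$, then so does $E'\times F$ for some finite set $E'\subseteq E$. Indeed, the open sets $\{g:g^{-1}a\in F\}$, $a\in E$, cover $K$. Symmetrically, $E\times F'$ blocks $K$ for some finite set $F'\subseteq F$.

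For $y\in Q$, $n\ge1$ and $\varepsilon>0$, the set
$$\mathcal U(y,n,\varepsilon)=\{(E,F)\in\mathcal P:\mu(\Lambda_{y,n}(E\times F))<\varepsilon\}$$
is open by (a). We prove that it is dense. Let $(E,F)\in\mathcal P$ and $\eta>0$, and let $E^\eta$ and $F^\eta$ be the open $\eta$-neighborhoods of $E$ and $F$ in $S$.

Apply Lemma 4.5 to $E^\eta\times F^\eta$. By compactness we obtain finitely many open products $E_i\times F_i\subseteq E^\eta\times F^\eta$ and nonempty compact sets $K_i$ covering $G$, such that $E_i\times F_i$ blocks $K_i$ and
$$\mu\Big(\bigcup_i\Lambda(E_i\times F_i)\Big)<\frac\varepsilon2. \tag{15}$$
For each point $(a,b)$ of a finite $\eta$-net of $E\times F$, add to this list an open product of diameter less than $\eta$ around $(a,b)$. The corresponding set $K_i$ consists of one rotation sending $b$ to $a$. By (a) and (b), inequality (15) is preserved if the new products are small enough. Let $N$ be the total number of products.

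We now go through the ordered pairs $(i,j)$ with $i\ne j$, one after another. By (c), there are finite sets $E_i'\subseteq E_i$ and $F_j'\subseteq F_j$ such that $E_i'\times F_i$ blocks $K_i$ and $E_j\times F_j'$ blocks $K_j$. By (a) and (b), we can shrink $E_i$ and $F_j$ to open neighborhoods of $E_i'$ and $F_j'$ for which
$$\mu(\Lambda(E_i\times F_j))<\frac{\varepsilon}{2N^2}. \tag{16}$$
Because $i\ne j$, this step leaves $F_i$ and $E_j$ unchanged. Each product in the list therefore still blocks its set of rotations. The inequalities already obtained are preserved, since the sets only decrease.

When all pairs have been treated, replace each $E_i$ and $F_i$ by compact subsets whose product still blocks $K_i$. This is possible because $K_i$ is compact. The pair $(\bigcup_iE_i,\bigcup_iF_i)$ then belongs to $\mathcal P$, and its components are within $2\eta$ of $E$ and $F$. By (15) and (16), it belongs to $\mathcal U(y,n,\varepsilon)$. This proves density.

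Next, apply (c) to $(E^\eta\setminus\{y\})\times F^\eta$. Add to the resulting finite set a finite $\eta$-net of $E^\eta\setminus\{y\}$, and take the closure of $F^\eta$. This shows that the pairs whose first component is finite and omits $y$ are dense in $\mathcal P$. Likewise, the pairs with finite second component are dense. Hence each of the following open conditions defines a dense subset of $\mathcal P$:

- $y\notin E$;
- $E$ is covered by finitely many open balls whose radii satisfy $\sum r_i^{1/n}<1/n$;
- $F$ has a cover of the same kind.

Let $(E,F)$ satisfy these conditions and belong to $\mathcal U(y,n,\varepsilon)$ for all $y\in Q$, all $n\ge1$ and all rational $\varepsilon>0$. Such pairs form a residual subset of $\mathcal P$, which is nonempty by Baire's theorem. The sets $E$ and $F$ have dimension zero, so $A$ and $B$ have dimension one.

Suppose that $y\in Q$ lies in $A+gB$, say $y=sa-t\,gb$ with $a\in E$, $b\in F$ and $s,t\ge0$. Since $y\notin E$, we have $t>0$. If $s=0$, then $g$ belongs to the compact null set $\{h:-h^{-1}y\in F\}$. If $s>0$, then $g$ belongs to one of the compact null sets $\Lambda_{y,n}(E\times F)$. Thus $A+gB$ misses $Q$ for all $g$ in a $G_\delta$ set of full measure.

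Finally, the rotations for which $A+gB$ meets a given open ball form an open set. So those for which $A+gB$ is dense form a $G_\delta$ set. It has full measure by Theorem 3.1, because Dieudonné's condition fails for every rotation. We take for $G_0$ the intersection of these two $G_\delta$ sets. Having full measure, it is dense, and so its complement is meager. □

**Remark 4.6.** The theorem concerns almost every rotation. We do not know whether there are closed cones whose sum is nonclosed for every rotation. Nor do we know whether the defect of two cones can have dimension $k-1$ for almost every rotation, since Example 3.4 gives only a set of positive measure.

## 5. Nearest points and efficient points

Given nonempty closed sets $A$ and $B$, a rotation $g$ and a vector $c$, consider the problem $(P_{g,c})$ of finding a nearest pair of points between $A$ and a displaced copy of $B$:
$$\begin{array}{ll}\text{minimize}&\|x-z\|\\ \text{subject to}&x\in A,\quad z\in gB+c.\end{array}$$

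**Corollary 5.1.** *The following assertions hold.*

(i) *Let $A$ and $B$ be closed and star-shaped. For almost every rotation $g$, the problem $(P_{g,c})$ has an optimal solution for all $c$ outside a set of dimension at most $k-1$.*

(ii) *If $k\ge3$, there are closed cones $A$ and $B$ with the following property. For all $g$ in a residual set of full measure, the problem $(P_{g,c})$ has no optimal solution for a residual set of vectors $c$, which contains all nonzero rational vectors.*

*Proof.* The problem has an optimal solution exactly when $c$ has a nearest point in $A-gB$. This is the case when $A-gB$ is closed or contains $c$. Hence (i) follows from Theorem 3.1 applied to $A$ and $-B$.

For (ii), let $A$ and $-B$ be given by Theorem 4.1 with $Q=\mathbb Q^k\setminus\{0\}$. For $g\in G_0$ the set $A-gB$ is dense, so no vector outside it has a nearest point in it. Its complement contains $Q$ and is a $G_\delta$ set by (P3). □

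Thus the Baire-generic solvability of $(P_{g,c})$ can fail even for conic constraints, although the problem is then solvable for almost all data.

We end with a case where one of the sets is a solid convex cone, and the other can be an arbitrary closed set. Let $C$ be a closed convex pointed cone with nonempty interior. A point $a\in A$ is efficient if $A\cap(a+C)=\{a\}$, and weakly efficient if $A\cap(a+\operatorname{int}C)=\emptyset$. The set $A$ has the domination property if $x+C$ contains an efficient point for every $x\in A$.

For a nonempty closed set $A$, the condition $R'(A)\cap C=\{0\}$ implies the domination property, while the existence of a weakly efficient point implies $R'(A)\cap\operatorname{int}C=\emptyset$ (see [15] and [12, Section 4]). The second-order conditions of [12] address the gap between these two statements. For almost every position of the ordering cone there is no gap.

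**Corollary 5.2.** *Let $A$ be a nonempty closed set and let $C$ be as above. For almost every rotation $g$, the following assertions are equivalent.*

(i) *$R'(A)\cap gC=\{0\}$.*

(ii) *$A$ has the domination property with respect to $gC$.*

(iii) *$A$ has a weakly efficient point with respect to $gC$.*

*Proof.* The implications (i)⇒(ii)⇒(iii) hold for every $g$. Apply Theorem 3.1 to the cones $R'(A)$ and $-C$. For almost every $g$ that violates (i), the set $R'(A)-gC$ is dense and so meets $\operatorname{int}gC$. Since $gC+\operatorname{int}gC\subseteq\operatorname{int}gC$, the cone $R'(A)$ also meets $\operatorname{int}gC$. Hence (iii) fails. □
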